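# Limits of Exchange-Based Local Search for Facility Location with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pál, Tardos and Wexler approximate facility location with nonuniform hard capacities by a local search that adds a facility or trades one facility for many. When service costs are scaled by $\lambda$, they prove a factor of $8+1/\lambda$ on facility cost and $4\lambda+1$ on service cost. We ask how far larger exchanges can improve this. We allow any exchange that reroutes the clients of the facilities it closes, provided that either each closed facility has at most $p$ recipients, or each recipient takes over from at most $p$ closed facilities.

For every $p$, the factor $4\lambda+1$ cannot be lowered, and while it is kept the facility factor cannot go below $4+1/\lambda$. For $p\ge 21$ both factors are attained, so the unscaled locality gap is exactly 5. No fixed choice of $p$ and $\lambda$ brings the gap below $(9+\sqrt{89})/4>4.608$. The upper bound concerns local optima, and we do not claim that the larger neighborhoods can be searched efficiently.

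## 1 Introduction

In metric facility location with hard capacities, we choose facilities to open and divide the demand of the clients among them. A facility can be opened only once and can serve only a limited amount. The objective is the cost of the open facilities plus the total distance traveled by the demand.

Local search gave the first constant approximations for uniform capacities [6, 3]. Pál, Tardos and Wexler [9] handled nonuniform capacities with three operations: add a facility, open one and close many, and close one and open many. They proved a ratio of $9+\epsilon$, or $8.532+\epsilon$ after scaling, and gave a lower bound of 4. The ratio was improved to $7.88+\epsilon$ by Mahdian and Pál [8], and to $5.83+\epsilon$ by Zhang, Chen and Ye [11], whose multi-exchange merges an open with a close operation. Bansal, Garg and Gupta [1, 2] reached $5+\epsilon$, the best published ratio, by *filling* the unused capacity of a newly opened facility with other clients.

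Tight examples are known for the algorithms of [11] and [1], at the scalings those algorithms use. Friggstad and Wu [5] recently showed that opening a constant number of facilities at once helps when opening costs are uniform, but does not improve the known gap in general. It is natural to ask what can be gained by choosing a much larger neighborhood together with the best scaling.

We study *$p$-exchanges*. These may open and close any number of facilities, as long as the graph of transfers has degree at most $p$ on one of its two sides. The case $p=1$ corresponds to the neighborhood of [9]. Let $\rho_p(\lambda)$ be the locality gap of add operations and $p$-exchanges when service costs are scaled by $\lambda$. Our results are as follows.

- **The optimal pair of factors.** For $p\ge21$ and every $\lambda>0$, a local optimum costs at most $4+1/\lambda$ times the facility cost plus $4\lambda+1$ times the service cost of any solution. For no $p$ can one of these factors be lowered while the other is kept. This remains so if filling and multi-exchanges are also allowed.
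- **A barrier for every scaling.** For all $p$ and $\lambda$ we have $\rho_p(\lambda)\ge\max\{4\lambda+1,\ 7/2+1/\lambda\}>4.608$. The bound is exact for $p\ge21$ and $\lambda\ge1$. The term $7/2+1/\lambda$ is proved without filling or multi-exchanges.
- **The original algorithm.** The ratio 8.532 is exact for the scaled algorithm of [9], whereas the unscaled algorithm has gap at most 7.

The service factor $4\lambda+1$ comes from a star whose branches must borrow capacity from one another, a mechanism that goes back to the examples in [9, 11]. Our contributions are the two lower bounds on the facility factor and the matching upper bound.

The upper bound rests on a new decomposition of the exchange forest of [9]. Earlier decompositions use each edge twice and open each facility of the optimum six [9], five [8] or three [11] times. Ours opens each facility twice, which is best possible. It passes some closed facilities many levels up the forest, and it balances the load on the edges by a random choice.

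Sections 2 and 3 define the problem and the operations, and Section 4 recalls the exchange graph. Section 5 gives the decompositions. Section 6 derives the guarantees and constructs the examples.

## 2 Definitions

An instance has facilities $F$ and clients $D$ in a metric $c$. Facility $i$ has cost $f_i\ge 0$ and capacity $u_i$. Client $j$ has a demand $d_j$, which may be split. A solution $(S,x)$ opens $S\subseteq F$ and serves $x(i,j)$ units of client $j$ at $i\in S$. All demand must be served, and the *load* $x(i,\cdot)$ of $i$ must be at most $u_i$. We call $u_i-x(i,\cdot)$ the *free capacity* of $i$.

We write $c_f(S)=\sum_{i\in S}f_i$, let $c_s(S)$ be the least service cost $\sum c_{ij}x(i,j)$ attainable with $S$, and put $c(S)=c_f(S)+c_s(S)$.

Our examples have rational demands and capacities. Multiplying demands, capacities and facility costs by a common denominator makes the first two integral and changes no ratio.

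## 3 The Operations

Fix $\lambda>0$. The search tries to decrease $c_f+\lambda c_s$, while its output is judged by $c_f+c_s$. There are two kinds of operations.

- The operation $\mathrm{add}(t)$ opens $t$ and recomputes a cheapest assignment.
- An *exchange* closes a set $X\subseteq S$ and ships $z(s,t)\ge0$ units from each $s\in X$ to each $t\in F-X$. Every $s\in X$ ships its whole load, and no $t$ receives more than its free capacity. The set $T$ of recipients is opened.

Following [9], the *estimated cost* of an exchange is
$$c_f(T-S)-c_f(X)+\lambda\sum_{s,t}c_{st}\,z(s,t).$$

The *fan-out* of an exchange is the largest number of recipients of one closed facility. Its *fan-in* is the largest number of closed facilities shipping to one recipient. A *$p$-exchange* has fan-out at most $p$ or fan-in at most $p$. This includes every exchange with $|T|\le p$ or $|X|\le p$. The operations open and close of [9] are the exchanges with $|T|=1$ and $|X|=1$, and every 1-exchange is a disjoint union of these.

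A solution $(S,x)$ is *$p$-locally optimal* if $x$ is a cheapest assignment to $S$, no add operation decreases $c_f+\lambda c_s$, and no $p$-exchange has negative estimated cost. The *locality gap* $\rho_p(\lambda)$ is the supremum, over all such solutions in all instances, of $c(S)$ divided by the optimum cost. A pair $(\gamma_f,\gamma_s)$ is a *guarantee* if
$$c(S)\le\gamma_f\,c_f(S^*)+\gamma_s\,c_s(S^*)$$
for every $p$-locally optimal $S$ and every feasible $S^*$.

One could charge shipped demand its true change in service cost, as [9] does for open. This affects none of our results. The true cost never exceeds the estimate, so the upper bounds survive. In our examples, every facility that can be closed serves only demand at its own location, so the two costs agree.

One of our lower bounds tolerates a stronger operation. In an exchange *with filling*, $T$ may also contain facilities that receive no shipment, and a credit is subtracted from the estimated cost. The credit is $\lambda$ times the service cost that would be saved by adding to $S$ all facilities $t\in T-S$, with capacities $u_t-z(\cdot,t)$. This is at least the credit given by the operations of [2], as presented in [4].

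## 4 The exchange graph and the service cost

Let $(S,x)$ be $p$-locally optimal and let $S^*$ be feasible. The next two statements are Lemmas 4.1–4.3 of [9], the first applied to the scaled metric. They are stated there for an optimal $S^*$, but their proofs use only that its assignment is a cheapest one.

**Lemma 4.1** $\lambda c_s(S)\le c_f(S^*)+\lambda c_s(S^*)$.

**Lemma 4.2** *There is a flow $y(s,t)\ge0$ from $S-S^*$ to $S^*$ in which each $s$ sends exactly its load and each $t$ receives at most its free capacity. Its support is a forest, and its cost $\alpha=\sum c_{st}\,y(s,t)$ is at most $c_s(S)+c_s(S^*)$.*

A facility of $S-S^*$ with no load can be closed without any shipment, so we ignore such facilities. Root every tree of the forest at a vertex of $S^*$. For a vertex $v$, let $y_v$ be the flow on the edge to its parent, with $y_v=0$ at a root. Let $R_v$ be the total flow on the edges to its children. Then $s\in S-S^*$ has load $y_s+R_s$, and $t\in S^*$ has free capacity at least $y_t+R_t$.

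A *plan* is a family of exchanges, each applied to the same solution $(S,x)$. Together they close each facility of $S-S^*$ exactly once and close nothing else. Every shipment must go to a facility of $S^*$ in the same tree, and we route it along the tree. The *traffic* of an edge is the total amount crossing it in either direction.

**Lemma 4.3** *Let $a\ge1$. Suppose there is a random plan of $p$-exchanges in which each $t\in S^*$ is a recipient at most $a$ times, and each edge has expected traffic at most twice its flow. Then*
$$c_f(S-S^*)\le a\,c_f(S^*-S)+2\lambda\alpha, \tag{1}$$
*and $c(S)\le(a+2+1/\lambda)\,c_f(S^*)+(4\lambda+1)\,c_s(S^*)$.*

**Proof.** Every exchange of the plan has nonnegative estimated cost. Sum these inequalities, bound each distance by the length of the tree path, and take expectations. This gives (1). With Lemma 4.2 it follows that
$$c(S)\le a\,c_f(S^*)+2\lambda c_s(S^*)+(2\lambda+1)c_s(S).$$
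Now apply Lemma 4.1. ∎

## 5 Bounding the facility cost

We first construct a plan with $a=2$ for $p\ge21$, and then a plan with $a=4$ for $p=1$. Both use an idea of [9]: sort siblings by size, and let each borrow capacity below a later one.

The first plan needs a way to divide siblings into those that borrow and those that lend. We use systematic sampling [7].

**Lemma 5.1** *Let items $1,\dots,k$ have numbers $q_i>0$ and $0\le R_i<3q_i$. They can be divided at random into* senders *and* hosts*, so that $i$ is a sender with probability at least $R_i/(q_i+R_i)$, and so that every outcome admits a transfer from senders to hosts in which*

*(i) each host $i$ receives exactly $R_i$, from at most 12 senders;*

*(ii) each sender $i$ sends at most $q_i$, and all but at most 8 send exactly $q_i$.*

**Proof.** Put $\sigma_i=q_i+R_i$ and $\kappa_i=R_i/\sigma_i<3/4$, and number the items so that $\sigma_1\le\dots\le\sigma_k$. Lay consecutive half-open intervals of lengths $\kappa_1,\dots,\kappa_k$ on the real line, starting at a uniformly random point of $[0,1)$. Mark $i$ if its interval contains an integer, which has probability $\kappa_i$. The senders are the marked items together with the last unmarked item $h$, if there is one.

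Let $\delta_i=1-\kappa_i$ for a sender and $\delta_i=-\kappa_i$ for a host. Over a block of consecutive items, the sum of the $\delta_i$ lies in $(-1,1)$ if the block avoids $h$, and in $(0,2)$ otherwise. A suffix either contains $h$ or consists of senders, so all suffix sums are nonnegative. With $\sigma_0=0$ we get
$$\sum_{\text{senders}}q_i-\sum_{\text{hosts}}R_i=\sum_i\sigma_i\delta_i=\sum_j(\sigma_j-\sigma_{j-1})\sum_{i\ge j}\delta_i\ \ge\ 0. \tag{2}$$

Scan the items in order, keeping a first-in first-out queue of mass. A sender $j$ appends mass $\delta_j>1/4$. A host $i$ removes mass $\kappa_i$, or empties the queue if it holds less. When host $i$ removes mass $w$ belonging to sender $j$, we transfer $w\sigma_j$ from $j$ to $i$. As $\sigma_j\le\sigma_i$, the host receives at most $R_i$. A sender that has left the queue has sent exactly $q_j$.

The mass in the queue equals the sum of the $\delta_i$ since it was last empty. Every host precedes $h$, so this mass is below 1 whenever a host is reached. At the end it is below 2. Only the first sender in the queue can have lost mass. Hence each host meets at most 4 senders, and at most 8 senders remain at the end.

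By (2), the remaining senders have enough left to bring every host up to exactly $R_i$. We do this in any way, which adds at most 8 senders to each host. ∎

**Copies and loose facilities.** We describe the shipments first and group them into exchanges afterwards. Each $t\in S^*$ has a *main* copy and one other copy, which is either a *bin* or a *spare*. Shipments are addressed to copies.

Some facilities of $S-S^*$ will be declared *loose*. A loose facility is delivered to its parent, and may later be passed on to higher vertices of $S^*$. At the last vertex it reaches, it ships its whole load to the bin.

We process each tree from the leaves up. Once $t\in S^*$ has been processed, let $m_t$ be the total load of the loose facilities delivered to $t$. Let $g_t$ be the amount that the children of $t$ ship to its main copy. We will maintain
$$m_t+g_t\le R_t. \tag{3}$$

**Processing a facility $s\in S-S^*$.** For each child $t$ of $s$ define
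$$a_t=\min\{m_t,\,y_t\},\qquad b_t=\max\{y_t-2m_t,\,0\}.$$
Let $A_s$ and $B_s$ be the sums of $a_t$ and of $b_t$ over the children of $s$. In addition to $g_t$, the main copy of $t$ will accept up to $y_t+a_t$ units. So the main copies of the children of $s$ offer $R_s+A_s$ in total. There are three cases.

- If $y_s\le A_s$, then $s$ is *settled*. It ships its whole load to these main copies.
- If $0<y_s-A_s\le B_s$, then $s$ is *chained*. It ships $R_s+A_s$ to these main copies and has $q_s=y_s-A_s$ left over. Each child $t$ with $b_t>0$ passes all its loose facilities to the parent of $s$, and gets a spare copy that accepts up to $b_t$ units. For these children $m_t=a_t$, so the total load passed on is at most $A_s$.
- Otherwise $s$ is *weak*, and we set $q_s=\max\{y_s-A_s,\ 2y_s/3\}$. Its shipments are decided at its parent.

Every vertex of $S^*$ that does not get a spare copy keeps its loose facilities and gets a bin.

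Since $b_t\ge y_t-2a_t$, a weak facility satisfies $y_s-A_s>B_s\ge R_s-2A_s$. It also has $A_s<y_s$. Therefore
$$R_s<y_s+A_s<2y_s\le3q_s. \tag{4}$$

**Processing a facility $t\in S^*$.** Number the chained children $s_1,\dots,s_k$ in order of nondecreasing $q$. For $i<k$, facility $s_i$ ships its leftover to the spare copies of the children of $s_{i+1}$. This is possible because $q_{s_i}\le q_{s_{i+1}}\le B_{s_{i+1}}$. The last facility $s_k$ ships its leftover to the main copy of $t$.

By (4), Lemma 5.1 applies to the weak children of $t$, and we apply it with fresh randomness. A host becomes loose and is delivered to $t$. A sender $s$ ships its load in three parts.

1. It ships $y_s+R_s-q_s\le R_s+A_s$ to the main copies of its own children.
2. It ships the amount that Lemma 5.1 transfers to each host to the main copies of that host's children. We divide these amounts so that each child $t'$ of a host receives $y_{t'}$ in total.
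3. It ships whatever remains of $q_s$ to the main copy of $t$.

**Lemma 5.2** *Inequality (3) holds, and no copy of $t$ receives more than $y_t+R_t$.*

**Proof.** A chained child contributes at most $A_s+q_s=y_s$ to $m_t+g_t$, and a settled child contributes nothing. The weak children together contribute
$$\sum_{\text{hosts}}(y_s+R_s)+\sum_{\text{senders}}q_s-\sum_{\text{hosts}}R_s\ \le\ \sum_{\text{weak}}y_s.$$
This proves (3). The main copy receives at most $g_t+y_t+a_t\le y_t+R_t$. A bin receives $m_t\le R_t$, and a spare receives at most $b_t\le y_t$. ∎

Join each facility of $S-S^*$ to the copies to which it ships a positive amount. Each connected component of this graph that has an edge will be one exchange.

**Lemma 5.3** *The components form a plan of 21-exchanges in which each $t\in S^*$ is a recipient at most twice.*

**Proof.** A loose facility ships to a single bin, and a bin receives only from loose facilities. So a component containing a bin is a star, and has fan-out 1.

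Now consider the other components. A spare copy has at most one neighbor. The main copy of $t$ receives from at most one chained child and 8 weak children of $t$. Apart from these, it receives either from the parent of $t$ alone or, if that parent is a host, from at most 12 senders. The fan-in is therefore at most 21.

By Lemma 5.2, a component is a feasible exchange unless it contains both the main and the spare copy of one facility. Suppose that the spare copy of $t'$ is used. In the notation above, $t'$ is a child of some $s_{i+1}$, and the only neighbor of this copy is $s_i$.

Facility $s_i$ is not weak and is not last in its chain. Hence no shipment to a main copy enters or leaves the subtree rooted at $s_i$. Spare copies have degree at most one, so every main copy in the component of $s_i$ lies in that subtree. The main copy of $t'$ does not. ∎

**Lemma 5.4** *Each edge has expected traffic at most twice its flow.*

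**Proof.** Consider first the edge from $t\in S^*$ to its parent. If $t$ has a bin, the traffic is at most $y_t+a_t\le2y_t$. If $t$ has a spare, then $a_t=m_t$ and $b_t=y_t-2m_t$. Counting the loose facilities passed upward, the traffic is at most $(y_t+a_t)+b_t+m_t=2y_t$.

Next consider the edge from $s\in S-S^*$ to its parent. If $s$ is settled, there is no traffic. If $s$ is chained, the edge carries the leftover of $s$, the leftover of its predecessor, and the loose facilities passed upward. The total is at most $2q_s+A_s\le2y_s$.

Finally let $s$ be weak. Condition on all random choices below $s$, and drop the subscripts. The traffic is $q$ if $s$ is a sender, and $y+2R\ge q$ if $s$ is a host. Its expectation is thus at most
$$\frac{R}{q+R}\,q+\frac{q}{q+R}\,(y+2R)=\frac{q(y+3R)}{q+R}.$$
This is at most $2y$ exactly when $R(3q-2y)\le qy$, which is clear if $q=2y/3$. Otherwise $q=y-A$ with $A<y/3$, and (4) gives
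$$R(3q-2y)\le(y+A)(y-3A)\le y(y-A)=qy.\qquad∎$$

With only the operations of [9], four openings suffice. The constants that result are those obtained by Vygen [10] with a more general operation. We include the short proof in order to have them for the original algorithm.

**Lemma 5.5** *There is a plan of open and close operations in which each $t\in S^*$ is a recipient at most four times, and each edge has traffic at most twice its flow.*

**Proof.** Fix $t\in S^*$ that has children, and scan them in order of nondecreasing $y_s$. We keep a *waiting* child $w$, initially the first, and a list $J$, initially empty. Each further child is appended to $J$.

As soon as $\sum_{j\in J}R_j\ge y_w$, let $v\in J$ have the largest $R_v$, and call the other members of $J$ loose. The sum was below $y_w$ before the last member arrived, so
$$\sum_{j\in J-\{v\}}R_j<y_w\le\min_{j\in J}y_j. \tag{5}$$
Give $v$ the allowance $R_v$, and give each loose $j\in J$ the allowance $\min\{R_j,\ y_j-R_j\}\ge0$. The allowances total at least $y_w$. This is clear if every minimum equals $R_j$. Otherwise some $j$ has allowance $y_j-R_j$, and $y_j-R_j+R_v\ge y_j\ge y_w$.

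Close $w$ by shipping $y_{t'}$ to each of its children $t'$, and $y_w$ to the children of the members of $J$. We respect the allowances and give each such child $t'$ at most $y_{t'}$. Then $v$ becomes the waiting child and $J$ is emptied.

When the scan ends, close the waiting child by shipping along its own flow edges, and call the members of the final list loose. Close all loose children in one operation that opens $t$. This is feasible. In each list, the values $R_j$ of the loose members total less than $y_w$, and the waiting children $w$ are distinct and not loose. So the total loose load is at most $R_t$.

A vertex of $S^*$ is a recipient at most twice in its own scan and at most twice in the scan of its grandparent. The edge to its parent carries at most its flow on each of the latter two occasions. The edge above a loose $j$ carries at most $(y_j+R_j)+(y_j-R_j)=2y_j$. The edge above a waiting child $v$ carries $y_v$ upward and, by (5), at most $y_v$ downward. ∎

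## 6 Guarantees and Lower Bounds

Applying Lemma 4.3 to the two plans gives the upper bounds.

**Theorem 6.1** *Let $\lambda>0$. The pair $(4+1/\lambda,\ 4\lambda+1)$ is a guarantee for $p\ge21$, and $(6+1/\lambda,\ 4\lambda+1)$ is a guarantee for $p\ge1$.*

We turn to the examples. They use tree metrics, which we describe by *lengths* $\lambda c$, the distances as the search sees them. In each example, every facility of $S$ is full.

The first two examples also contain *anchors*. An anchor is a facility of cost 0 with load at least $M$, where $M$ exceeds the total capacity of $F-S$. No exchange can close an anchor. All demand that $S$ serves from a distance is assigned to anchors, so the other facilities of $S$ serve only demand at their own location.

**Theorem 6.2** *Let $p\ge1$ and $\lambda>0$. Then $\rho_p(\lambda)\ge4\lambda+1$. Every guarantee has $\gamma_s\ge4\lambda+1$, and if $\gamma_s=4\lambda+1$ then $\gamma_f\ge4+1/\lambda$.*

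*These statements remain true if we also allow every exchange in which all but $p$ of the closed facilities have at most $p$ recipients, and allow filling in all exchanges.*

The larger family contains the multi-exchange of [11], in which only one closed facility splits its load.

**Proof.** Fix a rational $\eta\in(0,1/2)$ and set
$$\theta=1-2\eta,\qquad L=4/\eta,\qquad k=\lceil p/\eta\rceil,\qquad \phi=2(1+\theta)+2L\theta.$$
The tree has a center $o$ and $N$ branches. Branch $i$ consists of an edge $ov_i$ of length $L$ and an edge $v_iw_i$ of length 1. The facilities are as follows.

| Location | Facility | Capacity | Cost |
|---|---|---|---|
| $v_i$ | $s_i$ | $1+\theta$ | $\phi$ |
| $v_i$ | an anchor | $M+1+\theta$ | $0$ |
| $w_i$ | $k$ small facilities | $1/k$ each | $1/k$ each |
| $o$ | the hub | $N\theta$ | $p\phi$ |

Branch $i$ has demand $M+1+\theta$ at $v_i$, demand 1 at $w_i$, and demand $\theta$ at the midpoint of $ov_i$. The solution $S$ opens the anchors and all $s_i$. Facility $s_i$ serves $1+\theta$ units at $v_i$, and the anchor serves the rest of its branch.

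Every client is served by a nearest facility of $S$, so the assignment is a cheapest one. For the same reason, adding facilities saves at most length 1 per unit of capacity of a small facility, and saves nothing at the hub. Hence no add operation improves $S$. Moreover, if a small facility receives shipments of total size $z$, then its cost minus its share of the filling credit is at least $z$.

Consider an exchange, possibly with filling. Charge each closed $s_i$ for its shipments at these rates per unit:

- 2 for small facilities of its own branch;
- $2L+2$ for small facilities of other branches;
- $L$ for the hub.

Let $P_i$ be the total charge to $s_i$. The exchange costs at least $\sum_{s_i\in X}(P_i-\phi)$, plus $p\phi$ if it opens the hub.

If $s_i$ ships nothing to the hub, then at least $\theta$ units go to other branches, and so $P_i\ge\phi$. If $s_i$ has at most $p$ recipients, then at most $p/k\le\eta$ units stay in its branch, and so
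$$P_i\ge L(1+\theta-\eta)=2L\theta+4\ge\phi.$$
Thus $P_i<\phi$ is possible only if $s_i$ ships to the hub and has more than $p$ recipients. A permitted exchange has at most $p$ such facilities, and the cost of the hub covers them. So $S$ is locally optimal.

Let $S^*$ consist of the anchors, the small facilities and the hub. Only the clients at the midpoints travel, so $c_f(S^*)=N+p\phi$ and $c_s(S^*)=NQ$, where $Q=L\theta/(2\lambda)$. On the other hand,
$$c(S)=N\phi+\frac{N(1+L\theta/2)}{\lambda}=N\Big(4-4\eta+\frac1\lambda\Big)+(4\lambda+1)NQ.$$
Letting $N\to\infty$, we see that every guarantee satisfies
$$\gamma_f+\gamma_sQ\ \ge\ 4-4\eta+1/\lambda+(4\lambda+1)Q.$$
Now let $\eta\to0$, so that $Q\to\infty$. This gives both claims about guarantees. The ratio $c(S)/c(S^*)$ tends to $4\lambda+1$, which gives the bound on $\rho_p(\lambda)$. ∎

In this example the cost of $S^*$ is mostly service cost, so it leaves open whether a small $\lambda$ could give a much better ratio. The next example has an optimum with no service cost, and $S$ pays for a single missing facility several times over.

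**Theorem 6.3** *For all $p\ge1$ and $\lambda>0$, we have $\rho_p(\lambda)\ge7/2+1/\lambda$.*

**Proof.** Fix a rational $\eta\in(0,1)$ and let $k=\lceil4p/\eta\rceil$. Take a star with center $o$ and points $v_0,\dots,v_N$ at length 1 from $o$. Define
$$e_0=\frac12,\quad r_0=2,\qquad\text{and for }i\ge1,\quad e_i=\frac{1-\eta}{2N},\quad r_i=e_i+\frac{\eta}{4N}.$$
Put $E=\sum_{i\ge0}e_i=1-\eta/2$. There is demand $1+E$ at $o$, and demand $M+e_i+r_i$ at $v_i$. The facilities are as follows.

| Location | Facility | Capacity | Cost |
|---|---|---|---|
| $v_0$ | $s_0$ | $e_0+r_0$ | $3/2$ |
| $v_i$, $i\ge1$ | $s_i$ | $e_i+r_i$ | $2e_i$ |
| $v_i$, $i\ge0$ | an anchor | $M+e_i$ | $0$ |
| $v_i$, $i\ge0$ | $k$ small facilities | $r_i/k$ each | $0$ |
| $o$ | $N$ central facilities | $1/N$ each | $1/N$ each |
| $o$ | the hub | $1+E$ | $1+p/N$ |

The solution $S$ opens the anchors, the central facilities and all $s_i$. The anchor at $v_i$ serves $e_i$ units of the demand at $o$, and all other demand is served where it lies. Without the hub, at least $E$ units must leave $o$. So this assignment is a cheapest one, and adding a small facility does not help. Adding the hub saves at most $E$, which is less than its cost.

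In an exchange, let the *gain* of a closed facility be its cost minus the total length traveled by its shipments. The hub is the only recipient with positive cost. We must show that the total gain is at most $1+p/N$ if the hub is used, and at most 0 otherwise.

Consider a closed facility that ships nothing to the hub.

- If it is central, its load travels length 1, and its gain is 0.
- If it is $s_i$ with $i\ge1$, at least $e_i$ units travel length 2, and its gain is at most 0.
- It cannot be $s_0$, because the small facilities have total capacity $r_0+1/2-\eta/4<r_0+e_0$.

This settles the exchanges that do not use the hub.

Suppose that the hub is used and the fan-in is at most $p$. Each closed $s_i$ ships at least $e_i$ units away from $v_i$. So $s_0$ gains at most 1, and any other facility gains at most $1/N$. At most $p$ facilities ship to the hub, so the total gain is at most $1+p/N$.

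Suppose instead that the hub is used and the fan-out is at most $p$. Then a closed $s_i$ leaves at most $pr_i/k\le\eta r_i/4$ units at $v_i$. For $i\ge1$ this is at most $\eta/(4N)$, so at least $2e_i$ units travel. For $i=0$, at least 2 units travel. Hence no $s_i$ has positive gain, and the central facilities gain at most 1 in total.

Thus $S$ is $p$-locally optimal, and
$$c(S)=\frac32+(1-\eta)+1+\frac{1-\eta/2}{\lambda}.$$
The hub, the anchors and the small facilities serve all demand in place, at total cost $1+p/N$. Let $N\to\infty$ and $\eta\to0$. ∎

For fixed $\lambda$ and a fixed accuracy, both examples need only $N=O(p)$, and so have $O(p^2)$ facilities. The two lower bounds therefore hold asymptotically even when $p$ grows as $o(\sqrt{|F|})$.

**Corollary 6.4**

*(a) For all $p$ and $\lambda$, we have $\rho_p(\lambda)\ge(9+\sqrt{89})/4>4.608$.*

*(b) For $p\ge21$ and $\lambda\ge1$, we have $\rho_p(\lambda)=4\lambda+1$. In particular $\rho_p(1)=5$.*

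*(c) For all $p$ and $\lambda\ge(5+\sqrt{41})/8$, we have $\rho_p(\lambda)=4\lambda+1$. In particular, the scaling $\lambda=1.883$ of [9] has gap exactly $8.532$, while $5\le\rho_1(1)\le7$.*

**Proof.** The increasing function $4\lambda+1$ meets the decreasing function $7/2+1/\lambda$ at $\lambda=(5+\sqrt{89})/16$, which gives (a). In the ranges of (b) and (c), $4\lambda+1$ is the larger factor of the corresponding guarantee in Theorem 6.1, and Theorem 6.2 matches it. The bounds on $\rho_1(1)$ follow from the same two theorems. ∎

Finally, the decomposition with two openings cannot be achieved by open and close operations alone.

**Theorem 6.5** *Let $p=\lambda=1$. If inequality (1) holds in all instances, with $y$ a minimum cost flow, then $a\ge31/15$.*

**Proof.** Take $N\ge2$ paths $o,v_i,v_i',v_i''$ that share only $o$, with edge lengths $6,1,1$. At each of $v_i,v_i',v_i''$ there are 3 units of demand and a facility of $S$ with capacity 3. These facilities cost 18, 15 and 16 respectively. For a small rational $\eta>0$, the set $S^*$ consists of

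- a facility of capacity $6-\eta$ and cost 15 at each $v_i'$;
- a facility of capacity 2 and cost 0 at each $v_i''$;
- a hub of capacity $N(1+\eta)$ and cost 18 at $o$.

Since $c_s(S)=0$, no add operation helps. An open operation that closes two or more facilities must use the hub, and then pays at least 18 in shipping for each of them.

Now consider closing a single facility at $v_i$, $v_i'$ or $v_i''$. Using the hub costs at least 18. Using a facility of cost 15 costs at least 18, 15 or 16 respectively, shipping included. Using only facilities of cost 0 sends at least one unit to another path, and costs at least $4+14$, $2+15$ or $16$ respectively. So $S$ is 1-locally optimal.

A feasible flow sends 1 unit from $v_i''$ to $v_i'$, sends $2-\eta$ units from $v_i$ to $v_i'$ and $1+\eta$ units from $v_i$ to $o$, and leaves the rest in place. Hence $\alpha\le N(9+5\eta)$, and (1) gives
$$49N\le a(15N+18)+2N(9+5\eta).$$
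Let $N\to\infty$ and $\eta\to0$. ∎

Two values remain undetermined. The gap of the unscaled algorithm of [9] lies between 5 and 7. For $p\ge21$, the gap under the best scaling lies between 4.608 and 5.
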